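\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\reals}{\mathbf{real}}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Cl}[1]{\mathsf{C}^{#1}}
\newcommand{\Sl}[1]{\mathsf{S}^{#1}}
\numberwithin{equation}{section}

\begin{document}
\title{Overloading the Reals for Finitely Differentiable Primitives and
Sharp Orders of\\ Automatic Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Overloading the Reals and Sharp Orders of AD}
\institute{}
\maketitle

\begin{abstract}
Dual numbers automatic differentiation (AD) with tangents in $\RR^k$,
$k\in\NN\cup\{\infty\}$, works for ML-family languages whose primitives are
merely differentiable. We show that this list is complete when all
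differentiable, or all $C^1$, functions are primitives: there is no other
overloading of the reals that carries the primal value, respects equality of
first-order programs and has at most countable dimension.
When the primitives are the $C^r$ functions, AD can exceed their smoothness.
Univariate Taylor mode of order $N$ admits rules that return the true
derivatives of every program, wherever it is $C^N$, if and only if
$N\le 2r-1$. For nested dual numbers and multivariate Taylor mode the
condition is $N\le\min(2r-1,r+1)$, and we determine it for every nesting of
univariate Taylor modes. The thresholds are the same for semialgebraic $C^r$
primitives. For $N>r$, some of the rules must be discontinuous.
\end{abstract}

\section{Introduction}
Automatic differentiation (AD) in the dual numbers style runs a program on a
richer kind of number. One replaces the type $\reals$, supplies a rule for each
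primitive operation, and leaves the rest of the language alone. For smooth
primitives there are many such number systems. Every Weil algebra gives one
\cite{weil}, including those of Taylor mode and of nested AD \cite{hsv}.

Lucatelli Nunes and V\'ak\'ar \cite{lv,lvext} prove dual numbers AD correct for
a language with higher-order functions and recursive types. Two features of
their statement stand out. The primitives are only assumed to be
differentiable, and the number systems form a single list $\RR\times\RR^k$, with
$k\in\NN\cup\{\infty\}$. We ask whether the first feature forces the second.
\emph{Which number systems survive when the primitives have only finitely many
derivatives, and which derivatives can they compute?}

Our first contribution is that the list is complete
(Theorem~\ref{thm:dual}). Take all differentiable functions, or all $C^1$
functions, as primitives. Consider an overloading of $\reals$ that carries the
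primal value and gives equal results on first-order programs that denote the
same function. It is automatically a real vector space. If its dimension is at
most countable, then it is one of the $\RR\times\RR^k$ with the usual rules. We
assume no continuity or linearity of the rules.

One might now expect $C^r$ primitives to support AD of order $r$ and no more.
Our second contribution is that the limit is $2r-1$. Univariate Taylor mode of
order $2r-1$ can be given rules for all $C^r$ primitives at once, so that every
program receives its true derivatives wherever it is $C^{2r-1}$
(Theorem~\ref{thm:box}). No overloading of the above kind detects derivatives of
order $2r$ (Theorem~\ref{thm:ceiling}).

Thirdly, modes of AD that are interchangeable for smooth primitives turn out to
have different limits. We find the exact condition for every nesting of
univariate Taylor modes (Theorem~\ref{thm:box}) and for multivariate Taylor mode
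(Theorem~\ref{thm:multi}). The main cases are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
mode of order $N$ & correct rules for all $C^r$ primitives exist iff\\
\hline
univariate Taylor & $N\le 2r-1$\\
Taylor in $d\ge2$ variables & $N\le\min(2r-1,\,r+1)$\\
$N$-fold nested dual numbers & $N\le\min(2r-1,\,r+1)$\\
\hline
\end{tabular}
\end{center}

Finally, these thresholds are unchanged if we allow only semialgebraic $C^r$
primitives. For those our rules are explicit, while for arbitrary $C^r$
primitives they use the axiom of choice. In both cases, going beyond order $r$
requires discontinuous rules (Proposition~\ref{prop:disc}).

\section{Why differentiate more often than the primitives allow?}
A program can be smoother than its parts. The truncated power
$c(x)=\max(x,0)^3$, from which cubic splines are built, is only $C^2$, yet
\[
c(x)-c(-x)=x^3 .
\]
An AD system that fills in the missing derivative by $c'''(0)=0$ reports $0$
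instead of $6$ for the third derivative of this program at the origin.
One-sided Taylor expansions repair this example. They do not apply to the $C^2$
function $|x|^{5/2}$, which has no third derivative from either side.

One can keep such terms by computing with series in fractional powers
\cite{sb}, but then a number is no longer a fixed tuple of coefficients. With a
fixed format, something has to be discarded, and a later primitive may bring the
discarded part back into view. For instance, the composite of the $C^1$
functions $|x|^{4/3}$ and $|x|^{3/2}$ is $x^2$.

The following count explains the number $2r-1$. What we discard is $o(|x|^r)$.
The next primitive multiplies it by a gradient, and this gradient is a
polynomial up to $o(|x|^{r-1})$. If our way of discarding commutes with
multiplication by polynomials, then the only uncontrolled term is
$o(|x|^{2r-1})$. In one variable there is always such a way of discarding. In
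several variables there may be none, and this separates the modes of AD.

\section{Overloadings of the type of reals}
Throughout, $r\ge1$ is an integer. A \emph{library} is a set of differentiable
functions $f:U\to\RR$, with $U\subseteq\RR^m$ open and $m\ge0$, that contains
the polynomials and is closed under composition of partial functions and under
restriction to open balls. We use the libraries
\[
\Sl r\subset\Cl r\subset\Diff
\]
of all semialgebraic $C^r$ functions, all $C^r$ functions, and all (Fr\'echet)
differentiable functions.

Our language is the source language of \cite{lv}, with one primitive operation
for each member of the library. It is the call-by-value $\lambda$-calculus with
product, sum, function and recursive types over $\reals$, together with a test
$\sign$ that is undefined at $0$. A \emph{program} is a term
$x_1:\reals,\dots,x_m:\reals\vdash t:\reals$. Its subterms may have any type. An
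\emph{expression} is a program built from variables and primitives alone.

\subsection{Extensionality and the chain rule}
\begin{definition}[Overloading]
An \emph{overloading} for a library consists of a set $A$, a \emph{primal map}
$p:A\to\RR$, and, for each primitive $f:U\to\RR$, a \emph{rule}
\[
f_A:\{a\in A^m: p(a)\in U\}\to A\qquad\text{with}\qquad p(f_A(a))=f(p(a)).
\]
Here $p$ acts componentwise on tuples.
\end{definition}

We run programs over $A$ by call-by-value evaluation, with the elements of $A$
as the values of type $\reals$. A primitive $f$ is executed by $f_A$, and
$\sign\,a$ tests $p(a)$. This gives a partial function
$\sem t^A:A^m\rightharpoonup A$, undefined where evaluation diverges or reaches
an undefined operation. For $A=\RR$ with the standard rules, we write $\sem t$.

The $k$-semantics of the AD macro of \cite{lv} is the overloading on
$\RR\times\RR^k$ given by
\begin{equation}\label{eq:dual}
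f_A\big((\xi_1,v_1),\dots,(\xi_m,v_m)\big)
=\Big(f(\xi),\ \sum_i\partial_if(\xi)\,v_i\Big).
\end{equation}
As there, $\RR^\infty$ denotes the vector space of countably infinite dimension.

The standard tracing argument (compare \cite{ap,mp}) deals with higher-order
functions and recursion once and for all.

\begin{lemma}\label{lem:trace}
Let $t$ be a program and $\xi\in\RR^m$. If $\sem t(\xi)$ is undefined, then so
is $\sem t^A(a)$ whenever $p(a)=\xi$. Otherwise there are an expression $t_0$
and a neighbourhood $U$ of $\xi$ such that $\sem t^A(a)$ and $\sem{t_0}^A(a)$
are defined and equal, for every overloading $A$ and every $a$ with $p(a)\in U$.
\end{lemma}
\begin{proof}
Run $t$ symbolically, with expressions as the values of type $\reals$. A
primitive step forms $f(t_1,\dots,t_l)$, provided that the values of
$t_1,\dots,t_l$ at $\xi$ give a point of the domain of $f$. A sign test is
decided by the value of its argument at $\xi$. No other reduction step inspects
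a real value.

If $p(a)=\xi$, evaluating each expression at $a$ turns the symbolic run, step by
step, into the run over $A$, because $p$ commutes with the rules. Hence one run
terminates exactly when the other does. A terminating symbolic run returns an
expression $t_0$ and uses finitely many conditions on $\xi$. These conditions
are open, so all nearby points have the same symbolic run.\qed
\end{proof}

\begin{definition}[Extensionality]
An overloading is \emph{extensional} if $\sem t=\sem{t'}$ implies
$\sem t^A=\sem{t'}^A$ for all programs $t,t'$.
\end{definition}

\begin{proposition}\label{prop:laws}
An overloading is extensional if and only if the following laws hold whenever
$p(a)$ lies in the relevant domains.
\begin{enumerate}
\item[(L1)] $(\pi_i)_A(a)=a_i$ for the projections $\pi_i$.
\item[(L2)] $(f\circ(g_1,\dots,g_l))_A(a)=f_A((g_1)_A(a),\dots,(g_l)_A(a))$,
for $l\ge0$.
\item[(L3)] $f_A(a)=g_A(a)$ if $f$ and $g$ agree near $p(a)$.
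\end{enumerate}
In this case, if $\sem t$ is defined at $p(a)$, then it agrees near $p(a)$ with
a primitive $f$, and $\sem t^A(a)=f_A(a)$.
\end{proposition}
\begin{proof}
Assume extensionality. The two sides of (L1), and those of (L2), are computed by
programs with the same denotation. For (L3), let $U$ be a ball around $p(a)$ on
which $f$ and $g$ agree, and let $0_U$ be the zero function on $U$. Compare
$\mathbf{let}\ z=0_U(x)\ \mathbf{in}\ f(x)$ with the same program for $g$.

Conversely, assume the laws. An expression $t_0$ denotes a primitive $f$, and
$\sem{t_0}^A=f_A$ by induction, using (L1) and (L2). Lemma~\ref{lem:trace} now
gives the last claim. Extensionality follows from that claim, (L3) and the
undefined case of Lemma~\ref{lem:trace}.\qed
\end{proof}

By (L1) and (L2), all polynomial identities hold in an extensional overloading.
So the rules for addition, multiplication and constants make $A$ a commutative
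$\RR$-algebra, and we can speak of its \emph{dimension} as a real vector space.
The map $p$ is an algebra homomorphism. Hence $A=\RR\oplus\mm$, where
$\mm=\ker p$. For $a\in\mm^d$, the map $g\mapsto g_A(a)$ is an algebra
homomorphism on germs of primitives at $0\in\RR^d$.

\subsection{Modes of higher-order AD}
A \emph{Weil algebra} is a quotient $W=\RR[x]/I$, where $x=(x_1,\dots,x_d)$ and
the ideal $I\subseteq(x)$ contains a power of $(x)$. We write $\ep_i$ for the
class of $x_i$, $p$ for the constant term and $\mm$ for its kernel. The
\emph{height} of $W$ is the least $N$ with $\mm^{N+1}=0$. The usual modes of AD
use the algebras
\[
W_\nu=\RR[x]/(x_1^{\nu_1+1},\dots,x_d^{\nu_d+1}),
\qquad J^N_d=\RR[x]/(x)^{N+1},
\]
of heights $|\nu|=\nu_1+\dots+\nu_d$ and $N$. The first arises from nesting
univariate Taylor modes of orders $\nu_1,\dots,\nu_d$. In particular,
$W_{(1,\dots,1)}$ consists of nested dual numbers. The second is multivariate
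Taylor mode.

\begin{definition}[Correctness]
Let $W$ be a Weil algebra of height $N$. An overloading on $(W,p)$ is
\emph{correct} if
\begin{equation}\label{eq:taylor}
\sem t^W(a)=\sum_{|\alpha|\le N}
\frac{\partial^\alpha\sem t(\xi)}{\alpha!}\,(a-\xi)^\alpha
\end{equation}
for every program $t$ and every $a$ such that $\sem t$ is defined and $C^N$ near
$\xi=p(a)$.
\end{definition}

The definition places no condition on the intermediate steps of $t$. If
$N\le r$, we can use \eqref{eq:taylor} to define the rules for $\Cl r$. Taylor
polynomials compose, so these \emph{classical rules} satisfy (L1)--(L3), and
they are correct by Proposition~\ref{prop:laws}. Our interest is in $N>r$.

\begin{lemma}\label{lem:correct}
A correct overloading on $W$ is extensional, and the algebra structure that it
induces is that of $W$.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, polynomials act as they do in $W$. Suppose that
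$\sem t=\sem{t'}$. If this function is defined at $p(a)$, then $t-t'$ denotes
$0$ near $p(a)$, so $\sem t^W(a)-\sem{t'}^W(a)=0$. Otherwise both results are
undefined by Lemma~\ref{lem:trace}.\qed
\end{proof}

\section{Division -- the equations that rough primitives force}
Let $A$ be extensional and $a\in\mm^d$. The laws give the following substitution
principle, for germs of primitives $g(x)$ and $H(x,z)$ at the origin:
\begin{equation}\label{eq:subst}
g_A(a)=0\ \text{ and }\ H(x,0)\equiv0
\quad\Longrightarrow\quad \big(H(x,g(x))\big)_A(a)=0 .
\end{equation}
Indeed, both $H(x,g(x))$ and $H(x,0)$ are sent to $H_A(a,0)$. We use this to
multiply an equation by a function that has one derivative too few to be a
primitive.

A \emph{scale} is a continuous function $\sigma\ge0$ near $0\in\RR^d$ that
vanishes exactly at $0$, is smooth elsewhere, and satisfies
$\partial^\alpha\sigma=O(\sigma^{1-|\alpha|})$ for all $\alpha$. The basic
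example is $\sigma=|x|$. A smooth function $u$ on a punctured neighbourhood of
$0$ has \emph{order $\mu$} if $\partial^\alpha u=O(\sigma^{\mu-|\alpha|})$ for
all $\alpha$.

We fix a piecewise polynomial $C^r$ function $\psi:\RR\to\RR$, supported in
$[-2,2]$, with $\psi(s)=s$ for $|s|\le1$. We shall use a standard consequence of
the mean value theorem: a continuous function is $C^r$ if it is $C^r$ away from
one point and its derivatives of orders $1,\dots,r$ tend to $0$ at that point.

\begin{lemma}[Division]\label{lem:div}
Let $A$ be extensional for $\Cl r$ and let $a\in\mm^d$. Let $g$ be a $C^r$ germ
with $|g|\le\sigma$ and $g_A(a)=0$, and let $u$ have order $\mu>r-1$. Then $ug$,
extended by $0$ at the origin, is a $C^r$ germ, and $(ug)_A(a)=0$. The same holds
for $\Sl r$ if $\sigma$, $g$ and $u$ are semialgebraic.
\end{lemma}
\begin{proof}
Put $H(0,z)=0$ and, for $x\ne0$,
\[
H(x,z)=u(x)\,\sigma(x)\,\psi\big(z/\sigma(x)\big).
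\]
This function vanishes where $|z|\ge2\sigma(x)$, so it is $C^r$ away from
$(0,0)$. Where $|z|\le2\sigma(x)$, the derivatives of order $j$ of $z/\sigma(x)$
are $O(\sigma^{-j})$. By the chain and product rules, the derivatives of $H$ of
order $j\le r$ are $O(\sigma^{\mu+1-j})$. They tend to $0$ at $(0,0)$, so $H$ is
$C^r$. It is semialgebraic if $u$ and $\sigma$ are. Since $H(x,0)=0$ and
$H(x,g(x))=u(x)g(x)$, we conclude by \eqref{eq:subst}.\qed
\end{proof}

A bound on the dimension of $A$ supplies equations to which the lemma applies.

\begin{theorem}\label{thm:ceiling}
Let $A$ be an extensional overloading, either for $\Cl r$ and of dimension less
than $2^{\aleph_0}$, or for $\Sl r$ and of finite dimension. Then $\mm^{2r}=0$.
\end{theorem}
\begin{proof}
Let $a\in\mm$. The functions $|x|^{r+\lambda}$, for $0<\lambda<1$, are $C^r$, and
they are semialgebraic for rational $\lambda$. In either case there are more of
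them in the library than the dimension of $A$, so their values at $a$ are
linearly dependent. We obtain
\[
g(x)=\sum_{i=1}^lc_i|x|^{r+\lambda_i},\qquad c_1=1,\quad
0<\lambda_1<\dots<\lambda_l<1,
\]
with $g_A(a)=0$. For the scale $|x|$, the function $g$ has order $r+\lambda_1$,
and $\frac12|x|^{r+\lambda_1}\le g(x)\le|x|$ near $0$. By the quotient rule,
$u=x^{2r}/g$ has order $r-\lambda_1>r-1$. Lemma~\ref{lem:div} gives $a^{2r}=0$.
By polarisation, any product of $2r$ elements of $\mm$ is a linear combination
of such powers.\qed
\end{proof}

Such an overloading returns the same result for the programs $x^{2r}$ and $0$ on
every input with primal value $0$. So no way of seeding its input and reading
its output yields derivatives of order $2r$.

\section{Completeness of the list of dual numbers}
For $r=1$, Theorem~\ref{thm:ceiling} determines the algebra. We now determine
the rules.

\begin{theorem}\label{thm:dual}
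Let $A$ be an extensional overloading for $\Diff$ or for $\Cl1$, of dimension
less than $2^{\aleph_0}$. Under $A=\RR\oplus\mm$, its rules are given by
\eqref{eq:dual}. In particular, for either library, the extensional overloadings
of at most countable dimension are, up to isomorphism, exactly the dual numbers
$\RR\times\RR^k$ with $k\in\NN\cup\{\infty\}$.
\end{theorem}
\begin{proof}
Write an argument of a primitive $f$ as $\xi+v$, with $\xi\in\RR^m$ and
$v\in\mm^m$. Write $f(\xi+x)=f(\xi)+\sum_i\partial_if(\xi)x_i+h(x)$. By the laws,
it suffices to prove $h_A(v)=0$. We shall find a germ of a primitive $g$,
positive away from $0$, such that $g_A(v)=0$ and such that
\[
H(x,z)=h(x)\,\psi\big(z/g(x)\big)\quad(x\ne0),\qquad H(0,z)=0,
\]
is a primitive near the origin. Since $H(x,0)=0$ and $H(x,g(x))=h(x)$, the claim
then follows from \eqref{eq:subst}.

For $\Diff$, take $g=|x|^2$. We have $g_A(v)=0$ by Theorem~\ref{thm:ceiling},
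applied to the sublibrary $\Cl1$. The function $H$ is differentiable where
$x\ne0$. It has derivative $0$ at each point $(0,z)$, because $\psi$ is bounded
and $h=o(|x|)$.

For $\Cl1$, the function $g$ has to be adapted to $h$. Fix a small $s_0>0$ and put
\[
\omega_0(s)=s+\max_{|x|\le s}|\nabla h(x)|,\qquad
\omega(s)=s\int_s^{s_0}\frac{\omega_0(\tau)}{\tau^2}\,d\tau
=\int_1^{s_0/s}\frac{\omega_0(s\tau)}{\tau^2}\,d\tau .
\]
The function $\omega_0$ is continuous and increasing, with $\omega_0(0)=0$. Hence
$\omega(s)\to0$ as $s\to0$, by dominated convergence. For $0<s\le s_0/2$ we have
$0<\omega_0\le2\omega$, and so
$|s\omega'(s)|=|\omega(s)-\omega_0(s)|\le\omega(s)$.

Write $\omega$ for $\omega(|x|)$. For $0<\lambda<1$, the function
$g_\lambda=|x|\,\omega^\lambda$ satisfies $|\nabla g_\lambda|\le2\omega^\lambda$,
so it is $C^1$. The bound on the dimension gives a finite combination
$g=\sum_ic_ig_{\lambda_i}$, with $c_1=1$ and $\lambda_1<\lambda_2<\cdots$, such
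that $g_A(v)=0$. Near $0$,
\[
g\ge\tfrac12|x|\,\omega^{\lambda_1},\qquad\nabla g=O(\omega^{\lambda_1}),\qquad
h=O(|x|\,\omega),\qquad\nabla h=O(\omega).
\]
The function $H$ is continuous and vanishes where $|z|\ge2g(x)$, so it is $C^1$
away from $(0,0)$. Moreover, for $x\neq0$,
\begin{align*}
\partial_zH&=\frac hg\,\psi'(z/g)=O(\omega^{1-\lambda_1}),\\
\nabla_xH&=\psi(z/g)\,\nabla h-\frac zg\,\psi'(z/g)\,\frac{h\,\nabla g}{g}
=O(\omega).
\end{align*}
Both tend to $0$, so $H$ is $C^1$.

For the last statement, choose a basis of $\mm$. Conversely, \eqref{eq:dual}
satisfies (L1)--(L3) by the chain rule.\qed
\end{proof}

The bound $2^{\aleph_0}$ is sharp in Theorems~\ref{thm:ceiling}
and~\ref{thm:dual}. The germs at $0$ of unary primitives form an extensional
overloading, with evaluation at $0$ as its primal map and composition as its
rules. It has cardinality $2^{\aleph_0}$, and the germ $x\in\mm$ is not nilpotent.

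\section{Finite parts -- rules beyond the available derivatives}
We turn to constructing correct overloadings. Let $o_j$ be the space of germs
$h$ of functions at $0\in\RR^d$ with $h(0)=0$ and $h=o(|x|^j)$. Put
\[
\PP_j=\RR[x]+o_j\qquad(j\ge0).
\]
These are rings, they decrease with $j$, and $\PP_j$ contains all $C^j$ germs.
The next definition describes the way of discarding that we need. The name
refers to Hadamard's finite part of a divergent limit.

\begin{definition}[Finite part]
Let $V=\RR[x]/I$ be a Weil algebra of height $n\ge1$, and let $0\le q\le n$. A
\emph{finite part of order $q$} is a homomorphism of $\RR[x]$-modules
$\Lambda:\PP_q\to V$ such that $\Lambda(1)=1$ and
$\Lambda(o_j)\subseteq\mm^{j+1}$ for all $j\ge q$.
\end{definition}
In particular, $\Lambda(P)=P(\ep)$ for polynomials $P$, and $\Lambda(o_n)=0$.

\begin{lemma}\label{lem:fp}
A finite part of order $q$ exists in each of the following cases.
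\begin{enumerate}
\item[(a)] $V=W_\nu$, and $q+\nu_i+1\ge n$ for all $i$.
\item[(b)] $V$ is arbitrary, and $q=n-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Here $n=|\nu|$. A polynomial in $o_n$ has no terms of degree at most $n$. So
taking the coefficient of $x^\nu$ defines a linear functional on $\PP_n$ that
vanishes on $o_n$. Extend it to a linear functional $\phi$ on $\PP_q$. By
hypothesis $x_i^{\nu_i+1}o_q\subseteq o_n$, so $\phi$ vanishes on
$x_i^{\nu_i+1}\PP_q$. Put
\[
\Lambda(g)=\sum_{\alpha\le\nu}\phi(x^{\nu-\alpha}g)\,\ep^\alpha .
\]
Then $\Lambda(1)=1$. In $\Lambda(x_ig)$, the terms with $\alpha_i=0$ vanish, and
the other terms add up to $\ep_i\Lambda(g)$. If $g\in o_j$ and $|\alpha|\le j$,
then $x^{\nu-\alpha}g\in o_n$, so the coefficient of $\ep^\alpha$ in $\Lambda(g)$
is zero.

(b) Let $\mathcal H$ be the space of homogeneous polynomials of degree $n$. We
have $\mathcal H\oplus o_n\subseteq o_{n-1}$. Choose a linear map
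$\pi:o_{n-1}\to\mathcal H$ that is the identity on $\mathcal H$ and zero on
$o_n$. Each $g\in\PP_{n-1}$ is uniquely $P+h$ with $\deg P<n$ and $h\in o_{n-1}$.
Put $\Lambda(g)=(P+\pi h)(\ep)$. On polynomials this is evaluation at $\ep$. It
maps $o_{n-1}$ into $\mm^n$ and $o_n$ to $0$. Finally, for $h\in o_{n-1}$, both
$\Lambda(x_ih)$ and $\ep_i\Lambda(h)$ are zero.\qed
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\Lambda$ be a finite part of order $q$, and suppose that $I\subseteq(x)^e$.
Let $g\in\PP_i$ and $h\in\PP_j$, where $i\ge0$, $j\ge q$ and $i+\min(j,e)\ge n$.
If $\Lambda(h)=0$, then $gh\in\PP_q$ and $\Lambda(gh)=0$.
\end{lemma}
\begin{proof}
Write $h=P+h'$ with $P$ a polynomial and $h'\in o_j$. Then
$P(\ep)=-\Lambda(h')\in\mm^{j+1}$, so $P\in I+(x)^{j+1}$. It follows that
$h=O(|x|^{\min(j,e)})$. Now write $g=Q+g'$ with $Q$ a polynomial and $g'\in o_i$.
We have $g'h\in o_n$, so $gh=Qh+g'h$ lies in $\PP_q$ and
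$\Lambda(gh)=Q(\ep)\Lambda(h)=0$.\qed
\end{proof}

To reach the exact thresholds, we take finite parts in some variables $x$ and
true derivatives in further variables $y=(y_1,\dots,y_{d'})$. Let
$B\subset\NN^{d'}$ be finite, non-empty and downward closed. The Weil algebra
$W_B=\RR[y]/(y^\beta:\beta\notin B)$ has a basis $(\eta^\beta)_{\beta\in B}$,
where $\eta$ is the class of $y$, and it has height $M=\max_{\beta\in B}|\beta|$.
We allow $d'=0$, in which case $W_B=\RR$ and $M=0$.

\begin{theorem}\label{thm:construct}
Let $V=\RR[x]/I$ have height $n\ge1$, with $I\subseteq(x)^e$. Let
$W=V\otimes W_B$, of height $N=n+M$. Suppose that
\[
M<r\le N\le\min(2r-1,\ e+r-1),
\]
and that $V$ has a finite part $\Lambda$ of order $r-M$. Then $W$ carries a
correct overloading for $\Cl r$.
\end{theorem}
\begin{proof}
For a $C^r$ germ $g(x,y)$ at the origin and $\beta\in B$, put
$g_\beta(x)=\partial_y^\beta g(x,0)$. This is a $C^{r-|\beta|}$ germ, so we can
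define
\[
\Phi(g)=\sum_{\beta\in B}\Lambda(g_\beta)\otimes\frac{\eta^\beta}{\beta!}\in W .
\]
The linear map $\Phi$ sends each polynomial to its class, so it is surjective.
It also satisfies $p(\Phi(g))=g(0)$. For a primitive $f$ and a tuple
$G=(g^1,\dots,g^m)$ of $C^r$ germs with $G(0)$ in the domain of $f$, we set
\begin{equation}\label{eq:rule}
f_W(\Phi(G))=\Phi(f\circ G).
\end{equation}

\emph{The rules are well defined.} Suppose that $\Phi(G)=\Phi(\tilde G)$. Then
$G(0)=\tilde G(0)$, and $\Lambda(g^i_\delta-\tilde g^i_\delta)=0$ for all $i$ and
all $\delta\in B$. Fix $\beta\in B$. By the chain rule, $(f\circ G)_\beta$ is a
linear combination, with coefficients independent of $f$ and $G$, of products
\begin{equation}\label{eq:faa}
(\partial^\gamma f\circ G_0)\cdot g^{i_1}_{\beta_1}\cdots g^{i_k}_{\beta_k},
\qquad|\gamma|=k,\quad\beta_l\ne0,\quad\beta_1+\dots+\beta_k=\beta .
\end{equation}
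Here $G_0(x)=G(x,0)$, each $\beta_l$ lies in $B$, and $0\le k\le M$. Replace the
factors of \eqref{eq:faa} by their versions for $\tilde G$, one at a time. We
claim that each replacement changes the product by a sum of terms $uh$ such
that, for some $0\le b\le M$,
\begin{equation}\label{eq:uh}
u\in\PP_{r-M-1+b},\qquad h\in\PP_{r-b},\qquad\Lambda(h)=0 .
\end{equation}

When we replace $g^{i_l}_{\beta_l}$, take $b=|\beta_l|$ and
$h=g^{i_l}_{\beta_l}-\tilde g^{i_l}_{\beta_l}$, and let $u$ be the product of the
other factors. The other $k-1$ multi-indices are non-zero and have total length
at most $M-b$. So $k\le M-b+1$, and every factor of $u$ is $C^{r-M-1+b}$.

When we replace the first factor, take $b=0$ and use
\begin{align*}
&\partial^\gamma f\circ G_0-\partial^\gamma f\circ\tilde G_0\\
&\qquad=\sum_i(g^i_0-\tilde g^i_0)\int_0^1
\partial_i\partial^\gamma f\big(\tilde G_0+\tau(G_0-\tilde G_0)\big)\,d\tau .
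\end{align*}
This holds for small $x$, because $k\le M<r$ and $G_0(0)=\tilde G_0(0)$. The
integrals are $C^{r-M-1}$ and the remaining factors are $C^{r-M}$. This proves
the claim.

Lemma~\ref{lem:prod} applies to \eqref{eq:uh}, since $r-M-1+b\ge0$, $r-b\ge r-M$,
and
\[
(r-M-1+b)+(r-b)=2r-1-M\ge n,\qquad(r-M-1+b)+e\ge n .
\]
Therefore $\Lambda((f\circ G)_\beta)=\Lambda((f\circ\tilde G)_\beta)$, as required.

\emph{The rules are correct.} By \eqref{eq:rule}, they commute with $p$ and
satisfy (L1)--(L3). Suppose that $\sem t$ is defined and $C^N$ near $\xi=p(a)$.
Choose a tuple of polynomials $P$ with $\Phi(P)=a$.
Proposition~\ref{prop:laws} gives $\sem t^W(a)=\Phi(\sem t\circ P)$. Let $T$ be
the Taylor polynomial of order $N$ of $\sem t$ at $\xi$. The germ
$R=(\sem t-T)\circ P$ is $C^N$, and its derivatives of order at most $N$ vanish
at the origin. Hence $R_\beta\in o_{N-|\beta|}\subseteq o_n$ for $\beta\in B$,
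and $\Phi(R)=0$. We conclude that $\sem t^W(a)=\Phi(T\circ P)=T(a)$, which is
\eqref{eq:taylor}.\qed
\end{proof}

\begin{remark}[Explicit rules]
The linear extensions in Lemma~\ref{lem:fp} can be made explicit on
semialgebraic germs. Point evaluations span the dual of $\mathcal H$, so any
given coefficient of $P\in\mathcal H$ equals $\sum_lc_lP(v_l)$ for finitely many
fixed reals $c_l$ and vectors $v_l$. For a semialgebraic germ $g$, use
$\sum_lc_l\,[\tau^n]\,g(\tau v_l)$, where $[\tau^n]$ takes the coefficient in the
Puiseux expansion as $\tau\downarrow0$. This agrees with the prescribed value
whenever $g\in\PP_n$. For univariate Taylor mode of order $N$, the resulting rule
is simple: \emph{to compute $f_W(P(\ep))$, expand $f(P(\tau))$ as
$\tau\downarrow0$ and keep the terms with integer exponents up to $N$.}
\end{remark}

\section{Taylor mode vs nested AD -- choosing $W$}
We now match the construction with obstructions. A correct overloading for
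$\Cl r$ restricts to one for $\Sl r$. So it suffices to prove existence for
$\Cl r$ and non-existence for $\Sl r$. For the latter, we use
Lemma~\ref{lem:correct} throughout.

\subsection{Nested univariate Taylor modes ($W=W_\nu$)}
\begin{theorem}\label{thm:box}
Let $\nu_1\ge\dots\ge\nu_d\ge1$ and $N=|\nu|$, and let the library be $\Cl r$ or
$\Sl r$. Then $W_\nu$ carries a correct overloading if and only if $N\le2r-1$ and
one of the following holds:
\begin{enumerate}
\item[(A)] $N-\nu_1<r$;
\item[(B)] $N-\nu_1=r$, $d\ge2$ and $\nu_1=\nu_2$.
\end{enumerate}
In particular, the condition is $N\le2r-1$ for univariate Taylor mode, and
$N\le\min(2r-1,r+1)$ for nested dual numbers.
\end{theorem}
\begin{proof}
\emph{Existence.} If $N\le r$, the classical rules are correct. Otherwise we apply
Theorem~\ref{thm:construct} with $e=\nu_1+1$. In both cases
$N\le\nu_1+r=e+r-1$.

In case (A), take $V=W_{(\nu_1)}$ and $W_B=W_{(\nu_2,\dots,\nu_d)}$, so that
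$n=\nu_1$ and $M=N-\nu_1<r$. In case (B), take $V=W_{(\nu_1,\nu_1)}$ and
$W_B=W_{(\nu_3,\dots,\nu_d)}$, so that $n=2\nu_1$ and $M=r-\nu_1<r$. In both cases
$q=r-M$ satisfies $q\le n\le q+\nu_1+1$. Hence Lemma~\ref{lem:fp}(a) provides the
finite part.

\emph{Non-existence.} Suppose that $W=W_\nu$ carries a correct overloading for
$\Sl r$. Theorem~\ref{thm:ceiling} gives $N\le2r-1$. Put $K=N-\nu_1$, and suppose
that (A) and (B) both fail. Then $d\ge2$, and either $K\ge r+1$, or $K=r$ and
$\nu_1>\nu_2$. In the first case put $\theta=1$. In the second, choose a rational
$\theta$ with $\nu_2/\nu_1<\theta<1$. In both cases,
\begin{equation}\label{eq:theta}
K-\theta>r-1,\qquad K-1+\theta\nu_1-\nu_2>r-1,\qquad\theta(\nu_1+1)\ge1 .
\end{equation}

Give $x_1$ weight $\theta$ and the other variables weight $1$. Write
$\theta=\ell/\ell_1$ with integers $\ell_1\ge\ell>\nu_1$, put $\ell_i=\ell$ for
$i\ge2$, and define
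\[
Q=\sum_{i=1}^dx_i^{2\ell_i},\qquad\sigma=Q^{1/(2\ell)} .
\]
Then $\sigma$ is weighted homogeneous of degree $1$. Suppose that $u$ is smooth
away from $0$ and weighted homogeneous of degree $\mu$. All weights are at most
$1$, so $\partial^\alpha u$ is weighted homogeneous of degree at least
$\mu-|\alpha|$. It is bounded on the compact set $\{\sigma=1\}$, and therefore it
is $O(\sigma^{\mu-|\alpha|})$ near $0$. This shows that $\sigma$ is a scale and
that every such $u$ has order $\mu$.

Now consider the identity
\[
x^\nu=\sum_{i=1}^du_ig_i,\qquad\text{where}\quad g_i=x_i^{\nu_i+1},\quad
u_i=\frac{x^\nu\,x_i^{2\ell_i-\nu_i-1}}{Q} .
\]
The monomial $x^\nu$ has weighted degree $\theta\nu_1+K$. So $u_1$ has degree
$K-\theta$, and $u_i$ has degree $K-1+\theta\nu_1-\nu_i$ for $i\ge2$. By
\eqref{eq:theta}, all these degrees exceed $r-1$. We have $|x_1|\le\sigma^\theta$
and $|x_i|\le\sigma$ for $i\ge2$, so \eqref{eq:theta} also gives $|g_i|\le\sigma$
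near $0$. All the functions involved are semialgebraic, and
$(g_i)_W(\ep)=\ep_i^{\nu_i+1}=0$. Applying Lemma~\ref{lem:div} to each summand
gives $\ep^\nu=0$, which is false in $W_\nu$.\qed
\end{proof}

For example, take $C^3$ primitives and total order $5$. The nestings $(5)$,
$(4,1)$, $(3,2)$, $(3,1,1)$ and $(2,2,1)$ admit correct rules. The nestings
$(2,1,1,1)$ and $(1,1,1,1,1)$ do not.

\subsection{Multivariate Taylor mode ($W=J^N_d$)}
\begin{theorem}\label{thm:multi}
Let the library be $\Cl r$ or $\Sl r$. Every Weil algebra of height
$N\le\min(2r-1,r+1)$ carries a correct overloading. For $J^N_d$ with $d\ge2$, this
condition is also necessary.
\end{theorem}
\begin{proof}
For existence, only $N=r+1$ needs an argument. Generate the algebra by lifts of a
basis of $\mm/\mm^2$, so that $I\subseteq(x)^2$. Apply Theorem~\ref{thm:construct}
with $M=0$, $e=2$ and the finite part of Lemma~\ref{lem:fp}(b).

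Suppose that $W=J^N_d$ carries a correct overloading for $\Sl r$, with $d\ge2$.
Theorem~\ref{thm:ceiling} gives $N\le2r-1$. Put $z=x_1+\mathrm ix_2$ and
$f=\bar z^{\,r+2}/z$, with $f(0)=0$. The real and imaginary parts of $f$ are
rational functions of $(x_1,x_2)$, smooth away from $0$ and homogeneous of degree
$r+1$. So they belong to $\Sl r$. Evaluate the real and imaginary parts of the
identity $zf=\bar z^{\,r+2}$ at $(\ep_1,\ep_2)$. It follows that
$\bar z^{\,r+2}$ is a multiple of $z$ in
\[
W\otimes\mathbb C=\mathbb C[z,\bar z,x_3,\dots,x_d]/(z,\bar z,x_3,\dots,x_d)^{N+1},
\]
where $z$ and $\bar z$ are independent variables. Setting $z=0$ gives
$r+2\ge N+1$.\qed
\end{proof}

\subsection{The price of exceeding order $r$}
\begin{proposition}\label{prop:disc}
Let $W$ be a Weil algebra of height $N>r$. In every correct overloading on $W$ for
$\Sl r$ or $\Cl r$, the rule for $f(x)=|x|^{r+1/2}$ fails to be locally bounded.
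\end{proposition}
\begin{proof}
By polarisation, there is an $a\in\mm$ with $a^{r+1}\ne0$. For $\xi>0$, correctness
gives $f_W(\xi+a)=\sum_{j\le N}f^{(j)}(\xi)\,a^j/j!$. The non-zero powers of the
nilpotent element $a$ are linearly independent, and $f^{(r+1)}(\xi)\to\infty$ as
$\xi\downarrow0$.\qed
\end{proof}

\section{Final remarks}
For merely differentiable primitives, the parameter $k$ of \cite{lv} is the only
freedom in choosing an extensional overloading of at most countable dimension.
From $r=2$ on, AD can compute derivatives that the primitives do not have. From
$r=3$ on, the mode of AD matters. Mixed derivatives of order $N$ can be
interpolated from univariate Taylor expansions of order $N$ \cite{guw}. By
Theorems~\ref{thm:box} and~\ref{thm:multi}, this method can be made correct with
about half the smoothness that nested dual numbers or multivariate Taylor mode
require, when $N$ is large.

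Our results concern exact real arithmetic. By Lemma~\ref{lem:trace}, programs
denote continuous functions. So Proposition~\ref{prop:disc} shows that the rules
for $N>r$ cannot all be written in the source language, and a target language
has to provide them as further primitives. The non-existence results concern
whole libraries, and a particular smaller library may allow higher orders.

For general Weil algebras, we have shown that correct rules always exist up to
height $\min(2r-1,r+1)$ and never from height $2r$ on. This settles every Weil
algebra for $r\le2$. For $r\ge3$ and heights from $r+2$ to $2r-1$, we have settled
the algebras $W_\nu$ and $J^N_d$. We do not know a criterion for an arbitrary
algebra in that range.

\section{Related Work}
The language, the dual numbers semantics and its correctness for differentiable
primitives are due to Lucatelli Nunes and V\'ak\'ar \cite{lv,lvext}.
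Theorem~\ref{thm:dual} is a converse to their result. Huot, Staton and V\'ak\'ar
\cite{hsv} prove Taylor mode correct for a higher-order language with smooth
primitives. For programs with total conditionals, \cite{mp,pap} prove
correctness almost everywhere, under suitable assumptions on the primitives. We
keep the partial conditional of \cite{ap,lv}, and ask for correctness at every
point near which the program is smooth enough.

One-sided expansions at non-smooth points are an established technique in AD
\cite{gw}. Shamseddine and Berz \cite{sb} use the Levi-Civita field to find
derivatives of programs with non-smooth intermediate steps. That field has
dimension $2^{\aleph_0}$ and retains fractional powers. Our explicit rules use the
same kind of expansion within one primitive, and our results say up to which
order the fractional powers can be dropped after every step.

For smooth manifolds, the classification of product-preserving functors by Weil
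algebras is due to Eck \cite{eck}, Kainz and Michor \cite{km} and Luciano
\cite{luciano}. In the smooth case, Hadamard's lemma makes every ideal a
congruence for all the operations \cite{mr}. At finite smoothness this fails, and
Lemma~\ref{lem:div} exploits the failure. Artstein-Avidan, K\"onig and Milman
\cite{akm} classify the non-degenerate operators $C^1(\RR)\to C(\RR)$ that obey the
usual chain rule. In Theorem~\ref{thm:dual}, neither the form of the rules nor the
continuity of their results is assumed.

The closest precedent for exceeding order $r$ comes from automatic continuity
theory. Dales and McClure \cite{dm} showed that the maximal order of a
non-degenerate higher point derivation on $C^r[0,1]$ is $2r$. See also
\cite{bcl,ngo} on homomorphisms from this algebra into finite-dimensional
algebras. The idea that discontinuous functionals can roughly double the order
is theirs. Those functionals are required to respect sums and products of
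functions of one variable. AD rules have to respect composition with every $C^r$
function of any arity. We have shown that this costs exactly one order for
univariate Taylor mode, and more for other modes.

The identity for $x^\nu$ in Theorem~\ref{thm:box} is a weighted version of a
device from the study of continuous solutions of linear equations with
polynomial coefficients \cite{brenner,fk}.

\end{document}
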